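# Sharp Thresholds for Scaled Gradient Descent in Robust PCA and Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled gradient descent (`ScaledGD`) estimates a rank-$r$ matrix by updating two thin factors after one spectral initialization. Tong, Ma and Chi proved that its convergence rate does not depend on the condition number $\kappa$. For a $\mu$-incoherent matrix, their theory requires a corruption fraction $\alpha\lesssim 1/(\mu r^{3/2}\kappa)$ in robust PCA. In matrix completion it requires a projection step and order $(\mu\kappa^2\vee\log n)\mu nr^2\kappa^2$ entries.

We determine the correct order of both thresholds for the same algorithm. In robust PCA, `ScaledGD` succeeds whenever $\alpha\lesssim 1/(\mu r\kappa)$. In matrix completion, it succeeds without projection or resampling from $O(\mu nr(\kappa^2+\log n))$ entries. Matching lower bounds show that neither condition can be improved beyond a constant. With $O(\log 2\kappa)$ spectral steps in the initialization, the tolerance in robust PCA reaches the identifiability limit $\alpha\asymp1/(\mu r)$. The proofs rest on one contraction lemma that holds in a class of Banach algebras, which lets us choose a different norm for each problem.

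## 1 Introduction

Many estimation problems ask for a rank-$r$ matrix $X_\star\in\mathbb R^{n_1\times n_2}$ given incomplete or corrupted data. Writing the estimate as $X=LR^\top$, with $L\in\mathbb R^{n_1\times r}$ and $R\in\mathbb R^{n_2\times r}$, makes each gradient step cheap. Plain gradient descent on the factors, however, slows down as $X_\star$ becomes ill-conditioned. Tong, Ma and Chi [TMC21] showed that this slowdown disappears for the iteration

$$
L_{t+1}=L_t-\eta\,G_tR_t(R_t^\top R_t)^{-1},\qquad R_{t+1}=R_t-\eta\,G_t^\top L_t(L_t^\top L_t)^{-1},\tag{1}
$$

where $G_t$ is the gradient of the loss at $X_t=L_tR_t^\top$.

Their assumptions on the data are much stronger than identifiability requires. One reason is that the spectral initialization is accurate in operator norm, while their basin of attraction is measured in a Frobenius-type distance. Passing between the two costs $\sqrt r$. Enforcing incoherence in matrix completion costs further factors of $\mu$ and $\kappa$. This leads to our question: *how many corruptions can `ScaledGD` actually tolerate, and how many entries does it actually need?*

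### 1.1 Changing the norm helps: sharp thresholds

We answer both parts up to universal constants. Table 1 gives the comparison, with $n=n_1+n_2$.

- *Robust PCA.* Algorithm 2 of [TMC21], unchanged, converges linearly for $\alpha\lesssim1/(\mu r\kappa)$, and it can fail at $\alpha=1/(\mu r\kappa)$. An initialization with $k$ spectral steps tolerates $\alpha\lesssim1/(\mu r\kappa^{1/k})$.
- *Matrix completion.* Iteration (1) converges linearly from $O(\mu nr(\kappa^2+\log n))$ entries, and both terms are necessary. The projection in Algorithm 3 of [TMC21] never acts, which answers a question raised in that paper's conclusions.
- *Matrix sensing.* The restricted isometry condition $\delta_{2r}\lesssim1/(\sqrt r\kappa)$ in [TMC21, Theorem 1] is already sharp for the algorithm.

| Algorithm | Robust PCA: corruption fraction | Completion: sample size | Iterations |
|---|---|---|---|
| Projected GD [YPCC16, ZL16] | $1/(\mu r^{3/2}\kappa^{3/2}\vee\mu r\kappa^2)$ | $(\mu\vee\log n)\mu nr^2\kappa^2$ | $\kappa\log\frac1\epsilon$ |
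| `ScaledGD` [TMC21] | $1/(\mu r^{3/2}\kappa)$ | $(\mu\kappa^2\vee\log n)\mu nr^2\kappa^2$ | $\log\frac1\epsilon$ |
| `ScaledGD` (this paper) | $1/(\mu r\kappa)$, sharp | $\mu nr(\kappa^2+\log n)$, sharp | $\log\frac1\epsilon$ |

*Table 1: Factored methods with one spectral initialization, up to constants. The last row measures the error $\epsilon\sigma_r(X_\star)$ in operator norm. Under the assumptions of the middle row, it also gives the Frobenius guarantee stated there.*

### 1.2 Related work

For Gaussian matrix sensing, Stöger and Zhu [SZ24] obtained a sample size linear in $r$ for factored gradient descent by working in operator norm. Li and Huang [LH26] did so for `ScaledGD`. We know of no corresponding result for `ScaledGD` in the other two problems. The recent variant in [CKLY25] still assumes $\alpha\lesssim1/(\mu r^{3/2}\kappa)$, and the projection-free analyses of gradient descent in [MWCC20, CLL20] need a sample size at least quadratic in $r$.

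Other kinds of algorithms can avoid polynomial dependence on $\kappa$. The methods of [NNS+14, CGJ17] tolerate $\alpha\asymp1/(\mu r)$, using a truncated SVD in every iteration. For completion, Cai, Lu and You [CLY26] combine Riemannian gradient descent with a multiscale initialization and use $O(\mu nr\log n\log(n\kappa))$ entries. The optimal order $\mu nr\log n$ is attained by nuclear norm minimization [Har26a, YCT+26] and by Hariri's spectral continuation method [Har26b]. Our completion bound matches that order for $\kappa\lesssim\sqrt{\log n}$, with a single SVD. For larger $\kappa$ it does not, and Theorem 4 shows that no analysis of this algorithm can.

Several ingredients come from earlier work.

- Our local coordinates are those of the orthographic retraction [AM12].
- The observation that sparse perturbations preserve incoherence, and the stagewise removal of $\kappa$, come from [NNS+14].
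- The norm $\|\cdot\|_\sharp$ below is essentially that of [CLY26]. That paper also shows that the spectral estimator needs order $\mu nr\kappa^2$ entries to be accurate in this norm.
- We take from [Har26b] the idea of expanding an iteration in powers of the sampling mask and bounding nested masks through traces. Trace moments in completion go back to [CT10].
- Our moment bound, proved here in full, combines a graph estimate in the spirit of [MS12] with the comparison method of [BvH16]. The comparison is what gives the sum $\kappa^2+\log n$ in place of a product.

### 1.3 Paper organization and notation

Section 2 states the results, Section 3 outlines the proofs, and Section 4 concludes. The appendices supply all remaining details.

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms. The pseudoinverse is $A^\dagger$, the entrywise product is $A\circ B$, and $\vee,\wedge$ denote maximum and minimum. The letters $c,C$ denote positive universal constants that may change between occurrences.

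Split $[n]=I_1\sqcup I_2$ into row and column indices. A matrix of size $n_a\times n_b$ is identified with the $n\times n$ matrix that carries it on $I_a\times I_b$ and vanishes elsewhere.

## 2 Sharp Guarantees for Scaled Gradient Descent

### 2.1 Assumptions and error metric

Let $X_\star=U_\star\Sigma_\star V_\star^\top$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and $\kappa=\sigma_1/\sigma_r$. Put

$$
\Pi_1=U_\star U_\star^\top,\quad \Pi_2=V_\star V_\star^\top,\quad \Pi=\Pi_1+\Pi_2,\quad \Pi_a^\perp=I-\Pi_a,\quad \nu_a=\frac{\mu r}{n_a},\quad \nu=\nu_1\vee\nu_2 .
$$

Let $w_i=\sqrt{\nu_a}$ for $i\in I_a$.

**Definition 1 (Incoherence).** The matrix $X_\star$ is $\mu$-incoherent if $\|\Pi e_i\|_2\le w_i$ for every $i$.

We measure errors by

$$
\|F\|_w=\|F\|_{\rm op}\vee\max_i\frac{\|F_{i,\cdot}\|_2}{w_i},\qquad
\|E\|_\sharp=\|E\|_w\vee\|E^\top\|_w\vee\frac{\|E\|_\infty}{\sqrt{\nu_1\nu_2}} .
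$$

Incoherence and Cauchy–Schwarz give

$$
\|FM\|_w\le\|F\|_w\|M\|_{\rm op},\qquad \|\Pi M\|_w\le\|M\|_{\rm op},\qquad \|F_1F_2^\top\|_\sharp\le\|F_1\|_w\|F_2\|_w .\tag{2}
$$

*Spectral initialization from $M$* means $L_0=U_0\Sigma_0^{1/2}$ and $R_0=V_0\Sigma_0^{1/2}$, where $U_0\Sigma_0V_0^\top$ is the top-$r$ SVD of $M$. Each convergence theorem includes the assertion that all iterates are well defined.

### 2.2 Robust PCA

We observe $Y=X_\star+S_\star$. The matrix $S_\star$ is arbitrary, except that at most an $\alpha$ fraction of each row and each column is nonzero.

**Algorithm.** Let $\mathcal T_\beta$ keep an entry if its magnitude is among the $\lfloor\beta n_2\rfloor$ largest in its row and the $\lfloor\beta n_1\rfloor$ largest in its column, with ties broken arbitrarily. All other entries are set to zero. Algorithm 2 of [TMC21] takes the spectral initialization from $Y-\mathcal T_\alpha[Y]$ and runs (1) with

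$$
G_t=X_t+\mathcal T_{2\alpha}[Y-X_t]-Y .
$$

**Theoretical guarantee.** Define $\xi=\sqrt{n_1n_2}\,\|X_\star\|_\infty/\sigma_r$. Incoherence implies $\xi\le\mu r\kappa$.

**Theorem 1.** *Suppose that $X_\star$ is $\mu$-incoherent and $\alpha\le c/(\mu r\vee\xi)$, which holds in particular if $\alpha\le c/(\mu r\kappa)$. For $0<\eta\le2/3$ and all $t\ge0$,*

$$
\|X_t-X_\star\|_\sharp\le C(1-0.9\eta)^t\,\alpha\xi\,\sigma_r .
$$

The error has rank at most $2r$, so its Frobenius norm is larger by at most $\sqrt{2r}$. This recovers the error bound of [TMC21, Theorem 2] under that theorem's assumptions.

The gain can exceed $\sqrt r$. If $\sqrt{n_1n_2}\|X_\star\|_\infty\le\gamma\|X_\star\|_{\rm F}$, then $\xi\le\gamma\sqrt r\kappa$. The algorithm then tolerates $\alpha\asymp1/(\mu r)$ for every $\kappa\le\mu\sqrt r/\gamma$.

To remove $\kappa$ for all matrices, it is enough to repeat the spectral step. Given $\tau_0\in[\sigma_1,2\sigma_1]$, set $Z_0=0$ and

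$$
M_j=Y-\mathcal T_\alpha[Y-Z_j],\qquad \lambda_j=16\alpha\mu r\,\tau_j,\qquad \tau_{j+1}=5\lambda_j .
$$

Let $Z_{j+1}$ be the part of the SVD of $M_j$ with singular values above $\lambda_j$.

**Theorem 2.** *Let $k\ge1$. Suppose that $X_\star$ is $\mu$-incoherent and $0<\alpha\le c/(\mu r\kappa^{1/k})$. With spectral initialization from $M_{k-1}$ and $0<\eta\le2/3$, the iterates satisfy $\|X_t-X_\star\|_\sharp\le0.01(1-0.9\eta)^t\sigma_r$ for all $t\ge0$.*

Thus $k=\lceil\log_2(2\kappa)\rceil$ truncated SVDs suffice for $\alpha\asymp1/(\mu r)$, whatever the target accuracy. This order is optimal, since at $\alpha=1/(\mu r)$ the corruption can erase a whole block of the matrix in Appendix D.

### 2.3 Matrix completion

Each entry of $X_\star$ is observed independently with probability $p$. Let $\mathcal P_\Omega$ set the unobserved entries to zero.

**Algorithm.** Take the spectral initialization from $p^{-1}\mathcal P_\Omega(X_\star)$ and run (1) with $G_t=p^{-1}\mathcal P_\Omega(X_t-X_\star)$. Every step uses the same observations.

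**Theoretical guarantee.**

**Theorem 3.** *Suppose that $X_\star$ is $\mu$-incoherent, $1/n\le\eta\le2/3$, and*

$$
p\ge C\,\frac{\mu r\,(\kappa^2+\log n)}{n_1\wedge n_2}
$$

*for a sufficiently large constant $C$. With probability at least $1-n^{-10}$, the errors $E_t=X_t-X_\star$ satisfy, for all $t\ge0$,*

$$
\|E_t\|_{\rm op}\le C'(1-0.8\eta)^t\sqrt{\frac\nu p}\,\sigma_1,\qquad
\|E_t\|_w\vee\|E_t^\top\|_w\le C'(1-0.8\eta)^t\sqrt{\frac{\nu\log n}{p}}\,\sigma_1 .
$$

*The universal constant $C'$ does not depend on $C$.*

The second bound gives $\|X_t\|_w\vee\|X_t^\top\|_w\le1.02\sigma_1$. The projection of [TMC21, Algorithm 3] is the identity on such iterates, so the theorem covers that algorithm too.

### 2.4 Matching lower bounds

In matrix sensing with an operator $\mathcal A$, the algorithm is initialized from $\mathcal A^*\mathcal A(X_\star)$ and uses $G_t=\mathcal A^*\mathcal A(X_t-X_\star)$.

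**Theorem 4.** *Let $n_1=n_2$, and let $\mu\ge1$, $r\ge2$ and $\kappa\ge2$ be integers. In each case below there is an instance of rank $r$ and condition number $\kappa$, $\mu$-incoherent in (a) and (b), on which $\|X_t-X_\star\|_{\rm op}\ge\sigma_r$ for all step sizes and every defined iterate.*

*(a) Robust PCA with $\alpha=1/(\mu r\kappa)$, when $\mu r\kappa$ divides $n_1$.*

*(b) Matrix completion with $C\nu\log n\le p\le\frac12\wedge\frac{\nu\kappa^2}5$, when $\mu r$ divides $n_1$. Failure has probability at least $1-n^{-10}$, with or without projection.*

*(c) Matrix sensing with restricted isometry constant at most $3/(\sqrt r\kappa)$ at every rank, when $n_1>r$.*

Every completion method needs $p\gtrsim1\wedge\nu\log n$ in the worst case [CT10; Har26b, Theorem 32]. Together with (b), this shows that both terms in Theorem 3 are necessary.

## 3 Proof Sketch

The algorithms commute with rescaling of the data, so we assume $\sigma_r=1$ from now on.

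### 3.1 A warm-up analysis: perturbed matrix factorization

Write $G_t=X_t-X_\star+N_t$. Multiplying the two updates in (1) gives

$$
X_{t+1}=X_t-\eta\big(G_tP_2+P_1G_t-\eta\,G_tX_t^\dagger G_t\big),
$$

where $P_1$ and $P_2$ project orthogonally onto the column and row spaces of $X_t$.

Let $T$ be the space of matrices $H$ supported on $I_1\times I_2$ with $\Pi_1^\perp H\Pi_2^\perp=0$, and let $\mathcal P_T(Z)=Z-\Pi_1^\perp Z\Pi_2^\perp$. For $H\in T$ with $\|H\|_{\rm op}<1$, define

$$
\begin{gathered}
J=(I+X_\star^\dagger H)^{-1}X_\star^\dagger,\qquad E(H)=H+\Pi_1^\perp HJH\Pi_2^\perp,\\
A_1=\Pi_1^\perp HJ,\qquad A_2=\Pi_2^\perp H^\top J^\top,\qquad P_a=(\Pi_a+A_a)(I+A_a^\top A_a)^{-1}(\Pi_a+A_a)^\top .
\end{gathered}\tag{3}
$$

Here $J=V_\star(\Sigma_\star+U_\star^\top HV_\star)^{-1}U_\star^\top$. By the Schur complement formula, $X=X_\star+E(H)$ is the only matrix of rank at most $r$ with $\mathcal P_T(X-X_\star)=H$, and its rank is exactly $r$.

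This matrix satisfies $XJX=X$, $XJ=\Pi_1+A_1$ and $(JX)^\top=\Pi_2+A_2$. Hence the $P_a$ in (3) are its column and row projectors, and $X^\dagger=P_2JP_1$.

Put $H_t=\mathcal P_T(X_t-X_\star)$. As long as $\|H_t\|_{\rm op}<1$, the next step is defined and

$$
H_{t+1}=H_t-\eta\,\Phi_\eta(H_t,N_t),\qquad \Phi_\eta(H,N)=\mathcal P_T\big(GP_2+P_1G-\eta\,GP_2JP_1G\big),\tag{4}
$$

where $G=E(H)+N$.

Formulas (3) and (4) involve $X_\star$ only through $\Pi_1,\Pi_2$ and $X_\star^\dagger$, all of norm one. They use only sums, products, transposes and inverses. We can therefore analyze them in many norms at once.

**Definition 2.** A Banach algebra of $n\times n$ matrices, or of power series with matrix coefficients, is *admissible* if transposition preserves its norm and $I,\Pi_1,\Pi_2,X_\star^\dagger$ have norm at most one.

In such an algebra, define $T$ as before and let

$$
|H|=\|\Pi_1H\Pi_2\|+\|\Pi_1^\perp H\Pi_2\|+\|\Pi_1H\Pi_2^\perp\| ,
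$$

so that $\|H\|\le|H|\le5\|H\|$ on $T$. Perturbations $N$ are always supported on $I_1\times I_2$. The next two lemmas hold in every admissible algebra, with universal constants $c_0,c_1>0$.

**Lemma 1 (Contraction).** *If $H\in T$, $|H|\le c_0$, $\|N\|\le c_0|H|$ and $0<\eta\le2/3$, then $|H-\eta\Phi_\eta(H,N)|\le(1-0.9\eta)|H|$.*

**Lemma 2 (Initialization).** *If $\|N\|\le c_0$, then $H\mapsto H-\frac12\Phi_0(H,-N)$ is a $\frac34$-contraction of $\{H\in T:|H|\le c_1\}$. Its fixed point satisfies $|H|\le20\|N\|$. For real matrices and a norm dominating $\|\cdot\|_{\rm op}$, the matrix $X_\star+E(H)$ is the top-$r$ SVD of $X_\star+N$.*

The third lemma converts bounds on $H$ into bounds on the error.

**Lemma 3.** *Let $H\in T$ be real with $\|H\|_{\rm op}\le1/2$, and put $g=\|H\Pi\|_w+\|H^\top\Pi\|_w$. Then $\|E(H)\|_w\vee\|E(H)^\top\|_w\le Cg$ and $\|E(H)\|_\sharp\le C(g+g^2)$.*

Appendix A proves all three.

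### 3.2 Proof outline for robust PCA

We use the norm of a matrix as a multiplier of incoherent matrices:

$$
\|M\|_\bullet=\|M\|_{\rm op}\vee\sup_{\|F\|_w\le1}\big(\|MF\|_w\vee\|M^\top F\|_w\big).
$$

It is submultiplicative, and it is admissible by (2). The thresholding error is small in this norm.

**Lemma 4.** *For $\beta\ge\alpha$ and every $E\in\mathbb R^{n_1\times n_2}$,*

$$
\big\|\mathcal T_\beta[S_\star-E]-S_\star\big\|_\bullet\le2(\alpha+\beta)\sqrt{n_1n_2}\,\|E\|_\infty .
$$

*Proof of Theorem 1.* Lemma 4 with $E=-X_\star$ gives $\|Y-\mathcal T_\alpha[Y]-X_\star\|_\bullet\le4\alpha\xi$. By Lemma 2, $|H_0|\le80\alpha\xi\le c_0$.

Suppose that $|H_t|\le c_0$. Since $\|\Pi\|_w\le1$, Lemma 3 gives $\|X_t-X_\star\|_\sharp\le C|H_t|$. Lemma 4 then gives

$$
\|N_t\|_\bullet\le6\alpha\sqrt{n_1n_2}\,\|X_t-X_\star\|_\infty\le C\alpha\mu r\,|H_t|\le c_0|H_t| .
$$

Lemma 1 yields $|H_{t+1}|\le(1-0.9\eta)|H_t|$, which closes the induction. ∎

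Lemma 4 and Theorem 2 are proved in Appendix B.

### 3.3 Proof outline for matrix completion

Let $W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent copies of $\mathrm{Bernoulli}(p)/p-1$. Choose its $I_1\times I_2$ block so that $p^{-1}\mathcal P_\Omega(Z)=Z+W\circ Z$. The diagonal blocks are auxiliary. Then $N_t=W\circ E(H_t)$, and the difficulty is that $H_t$ depends on $W$.

We therefore first run the algorithm on power series in $W$. Fix an integer $D\ge1$, and put $\theta=C_1\sqrt{\nu/p}$ for a large universal constant $C_1$.

**Words.** A *core* is a deterministic matrix $Q=\Pi Q\Pi$ with $\|Q\|_{\rm op}\le1$. A *word* is a finite, possibly empty, product of letters. A *letter* is either a core or an expression $W\circ M$, where $M$ is a word that has a core among its own letters.

An occurrence of $W\circ M$ is *short* if $M$ is a single core, and *long* otherwise. A word with $d$ occurrences of $W$ in total, $l$ of them long, has *degree* $d$ and *weight* $\omega(M)=\theta^dD^{l/2}$.

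**The algebra.** Regard words as matrix polynomials in the entries of $W$. On the finite-dimensional span of the words of degree $d$, define

$$
\|a_d\|=\inf\Big\{\sum_j|b_j|\,\omega(M_j):\ a_d=\sum_jb_jM_j,\ \deg M_j=d\Big\}.
$$

This is a norm, because words of degree $d$ are uniformly bounded at each fixed $W$. The series $a=\sum_da_dz^d$ with $\|a\|=\sum_d\|a_d\|<\infty$ form an admissible algebra $\mathfrak A$. For every core $Q$, the definition gives

$$
\|z\,W\circ Q\|\le\theta,\qquad \|z\,W\circ(aQb)\|\le\theta\sqrt D\,\|a\|\|b\| .\tag{5}
$$

The initialization uses only the first bound, so it requires $\kappa\theta\ll1$. The iterations use the second, so they require $\theta\sqrt D\ll1$. With $D\asymp\log n$, these are the two terms in Theorem 3.

To return from series to matrices, let $\Lambda_i=\operatorname{diag}\big(\sqrt{1+W_{ij}}\big)_{j\in[n]}$ and

$$
[\![M]\!]=\|M\|_{\rm op}+D^{-1/2}\max_i\frac{\|(M\Pi)_{i,\cdot}\|_2}{w_i}+\max_i\|\Lambda_iM\Pi\|_{\rm op}.
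$$

**Lemma 5.** *Suppose that $\theta\sqrt D\le1$ and $1\le d\le D$. For each fixed combination $a_d$ of words of degree $d$, with probability at least $1-n^44^{-D}$,*

$$
[\![a_d(W)]\!]\le5\cdot4^{-d}\,\|a_d\| .
$$

Lemma 5 shows that the series truncated at degree $D$ nearly satisfy the true recursion. A stability estimate then shows that they track the true iterates until the error is polynomially small. From there a local argument applies. Appendix C gives the details.

## 4 Conclusions

We have determined, up to constants, the worst-case corruption tolerance and sample size of spectrally initialized `ScaledGD`. The dependence on $\kappa$ that remains is caused by the initialization, which can miss a weak component that the updates never recover. Two questions are left open.

- *Generic instances.* The lower bounds use an exactly invariant block. They do not rule out a better dependence on $\kappa$ for generic singular vectors or Gaussian measurements.
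- *Outliers together with missing entries.* Hard thresholding is not analytic, so the two analyses above do not combine directly.

## References

[AM12] P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. *SIAM J. Optim.*, 2012.

[BvH16] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[CGJ17] Y. Cherapanamjeri, K. Gupta and P. Jain. Nearly-optimal robust matrix completion. *ICML*, 2017.

[CKLY25] H. Cai, C. Kundu, J. Liu and W. Yin. Deeply learned robust matrix completion for large-scale low-rank data recovery. arXiv:2501.00677.

[CLL20] J. Chen, D. Liu and X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. *IEEE Trans. Inform. Theory*, 2020.

[CLY26] J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

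[CR09] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[CT10] E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2010.

[Har26a] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[Har26b] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

[LH26] Z. Li and M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.

[MS12] J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.

[MWCC20] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[NNS+14] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.

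[Pis12] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

[SZ24] D. Stöger and Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv preprint, 2024.

[TMC21] T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *J. Mach. Learn. Res.*, 2021. arXiv:2005.08898.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YCT+26] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[YPCC16] X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NeurIPS*, 2016.

[ZL16] Q. Zheng and J. Lafferty. Convergence analysis for rectangular matrix completion using Burer–Monteiro factorization and gradient descent. arXiv:1605.07051.

## A Technical Lemmas

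Expand the inverses in (3) as Neumann series. Each of $J,E,P_a,\Phi_\eta$ becomes a sum of monomials in the variables $H,H^\top,N$ and the constants $\Pi_1,\Pi_2,X_\star^\dagger,(X_\star^\dagger)^\top$. Replace each variable by a scalar $\rho$, each constant and $\eta$ by $1$, and each minus sign by a plus sign. The result is a majorant series with a universal positive radius of convergence.

Let $\mathcal DZ=Z\Pi_2+\Pi_1Z$. The linear part of $\Phi_\eta$ is $\mathcal DH+\mathcal DN$, and it has no constant part. Thus, in any admissible algebra and for $\|H\|,\|N\|\le\rho\le c$,

$$
\Phi_\eta(H,N)=\mathcal DH+\mathcal DN+\Psi(H,N),\qquad \|\Psi(H,N)\|\le C\rho^2 .\tag{6}
$$

Telescoping each monomial shows that $\Psi$ is $C\rho$-Lipschitz on this set. It also shows that $J,E,P_a$ are $C$-Lipschitz in Frobenius norm on $\{\|H\|_{\rm op}\le c\}$.

### A.1 Proof of Lemma 1

The map $H\mapsto H-\eta\mathcal DH$ multiplies the three blocks in $|H|$ by $1-2\eta$, $1-\eta$ and $1-\eta$. Since $|1-2\eta|\le1-\eta$, equation (6) gives

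$$
|H-\eta\Phi_\eta(H,N)|\le(1-\eta)|H|+5\eta\big(2\|N\|+C|H|^2\big)\le(1-0.9\eta)|H|
$$

when $c_0$ is small. ∎

### A.2 Proof of Lemma 2

The map $H\mapsto H-\frac12\mathcal DH$ has norm at most $1/2$. By (6), the map in the lemma is therefore $\frac34$-Lipschitz when $c_1$ is small and $c_0\le c_1/20$. Its value at zero is $\frac12\mathcal DN$, and $|\frac12\mathcal DN|\le5\|N\|$. So it preserves the ball, and its fixed point has $|H|\le20\|N\|$.

For the last claim, let $X=X_\star+E(H)$, $G=X-(X_\star+N)$ and $Z=GP_2+P_1G$. The fixed-point equation says that $Z=\Pi_1^\perp Z\Pi_2^\perp$, while $(I-P_1)Z(I-P_2)=0$ by construction. Subtracting and using $\|P_a-\Pi_a\|_{\rm op}\le1/4$ gives $\|Z\|_{\rm op}\le\frac12\|Z\|_{\rm op}$.

Hence $Z=0$, which forces $GP_2=0$ and $P_1G=0$. In the sum $X_\star+N=X-G$, the two terms therefore have orthogonal row spaces and orthogonal column spaces. Since $\sigma_r(X)>1/2>\|G\|_{\rm op}$, the top-$r$ SVD is $X$. ∎

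### A.3 Proof of Lemma 3

Let $F_1=\Pi_1^\perp H\Pi_2$ and $F_2=\Pi_2^\perp H^\top\Pi_1$. Then

$$
E(H)=\Pi_1H\Pi_2+F_1\Pi_2+\Pi_1F_2^\top+F_1\Pi_2JF_2^\top .\tag{7}
$$

We have $\|F_a\|_w\le2g$, $\|F_a\|_{\rm op}\le1/2$ and $\|J\|_{\rm op}\le2$. Applying (2) to each term proves both bounds. ∎

## B Proof for Robust PCA

### B.1 Proof of Lemma 4

Let $N=\mathcal T_\beta[S_\star-E]-S_\star$. We first show $\|N\|_\infty\le2\|E\|_\infty$, following [YPCC16].

At a kept entry, $N_{ij}=-E_{ij}$. At a discarded entry, $N_{ij}=-(S_\star)_{ij}$. Suppose that this value is nonzero and that the entry fails the test in its row; the column case is the same. The row has at most $\lfloor\alpha n_2\rfloor-1$ other corrupted entries, so some uncorrupted entry ranks above it. Hence $|(S_\star-E)_{ij}|\le\|E\|_\infty$, and the claim follows.

At most an $\alpha+\beta$ fraction of each row and column of $N$ is nonzero. Put $s=(\alpha+\beta)\sqrt{n_1n_2}\|N\|_\infty$. The Schur test gives $\|N\|_{\rm op}\le s$. If $\|F\|_w\le1$ and $i\in I_1$, then

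$$
\|(NF)_{i,\cdot}\|_2\le(\alpha+\beta)n_2\|N\|_\infty\sqrt{\nu_2}=s\sqrt{\nu_1}.
$$

The same argument applies to $N^\top$, so $\|N\|_\bullet\le s$. ∎

### B.2 Proof of Theorem 2

We prove $\|Z_j-X_\star\|_\sharp\le\tau_j$ by induction. The case $j=0$ follows from (2). Given the bound at step $j$, Lemma 4 shows that $N=M_j-X_\star$ has $\|N\|_\bullet\le4\alpha\mu r\tau_j=\lambda_j/4$. In particular, $Z_{j+1}=U\Sigma V^\top$ has rank at most $r$.

The singular vector equations give $\Pi_1^\perp U\Sigma=\Pi_1^\perp NV$ and $\Pi_2^\perp V\Sigma=\Pi_2^\perp N^\top U$. Hence $\|U\|_w\le1+\frac12\|V\|_w$ and $\|V\|_w\le1+\frac12\|U\|_w$, so both norms are at most $2$. Now write

$$
Z_{j+1}-X_\star=\Pi_1(Z_{j+1}-X_\star)\Pi_2+(\Pi_1^\perp NV)V^\top+(\Pi_1U)(\Pi_2^\perp N^\top U)^\top .
$$

By (2), the three terms have $\sharp$-norm at most $\frac54\lambda_j$, $2\lambda_j$ and $\lambda_j$. Their sum is below $\tau_{j+1}$.

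Consequently $\|M_{k-1}-X_\star\|_\bullet\le(80\alpha\mu r)^k\kappa\le80c$. For small $c$, Lemma 2 and the induction in Section 3.2 finish the proof. ∎

## C Proof for Matrix Completion

### C.1 Two combinatorial estimates

**Lemma 6.** *Consider a connected bridgeless multigraph with at least one edge, with loops allowed. Assign a core $Q^e$ to each oriented edge $e$, and a function $f_x:[n]\to[-1,1]$ to each vertex $x$. Suppose that $\Pi_{ii}\le\nu_x$ on the support of $f_x$. Then*

$$
\Big|\sum_{(i_x)}\ \prod_xf_x(i_x)\prod_{e=(x,y)}Q^e_{i_xi_y}\Big|\le n\prod_x(2\nu_x)^{\deg(x)/2-1}.
$$

*Proof.* Such a graph is built from a cycle by adding ears, that is, open or closed paths whose interior vertices are new. For a cycle, the sum is the trace of a contraction and is at most $n$ in absolute value.

Otherwise, let the last ear have ends $x,y$. Summing over its interior indices gives $Q_{i_xi_y}$ for some core $Q$, and $Q_{ij}=\langle\Pi e_i,Q\Pi e_j\rangle$.

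We use the dual form of Grothendieck's inequality, whose real constant is below $2$ [Pis12]. It says that for vectors $u_i,v_j$ of norm at most one, the matrix $(\frac12\langle u_i,v_j\rangle)$ is a convex combination of matrices $(f(i)g(j))$ with $|f|,|g|\le1$. On the supports of $f_x$ and $f_y$, the matrix $Q$ is therefore $2\sqrt{\nu_x\nu_y}$ times such a combination. Absorb $f,g$ into $f_x,f_y$, delete the ear, and use induction. ∎

Next, let $\mathcal F$ be a forest with $q$ edges and vertex set $V$, with no isolated vertices. Thus $|V|\le2q$. A partition $\pi$ of $V$ sends each edge to an unordered pair of classes, possibly equal. Call $\pi$ *paired* if every pair that occurs does so at least twice. Put $x(\pi)=|V|-|\pi|$.

**Lemma 7.** *Suppose that $h$ of the edges of $\mathcal F$ form vertex-disjoint paths. For every integer $m\ge4q$,*

$$
\sum_{\pi\text{ paired}}m^{-x(\pi)}\le C^q\,m^{-h/2}.
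$$

*Proof.* Let $B$ be a symmetric $m\times m$ matrix with independent entries on and above the diagonal, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero, and all their higher moments are at least one. Define

$$
S=m^{-|V|}\sum_{i:V\to[m]}\ \prod_{\{x,y\}\in\mathcal F}B_{i_xi_y}.
$$

At least $(m/2)^{|\pi|}$ maps $i$ have equality pattern $\pi$. Therefore $\mathbb ES\ge4^{-q}\sum_{\pi\text{ paired}}m^{-x(\pi)}$.

For an upper bound, treat each vertex outside the given paths as a path of length zero. Averaging over the indices of a path of length $\ell$ that carries vertex weights $f_0,\dots,f_\ell$ gives at most $(\|B\|_{\rm op}/m)^\ell\prod_j\|f_j\|_\infty$ in absolute value.

Contracting the paths leaves a forest, which we eliminate from the leaves inward. For a fixed index of the parent vertex, the edge to a leaf path is a vertex weight bounded by $2$. The average over that path then becomes a bounded weight on the parent vertex. This gives $|S|\le2^{q-h}(\|B\|_{\rm op}/m)^h$.

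Finally, $\mathbb P\{\|B\|_{\rm op}>C(\sqrt m+u)\}\le4e^{-u^2}$ for $u>0$ [Ver18, Corollary 4.4.8]. As $h\le m$, it follows that $\mathbb E\|B\|_{\rm op}^h\le(C\sqrt m)^h$. ∎

### C.2 Proof of Lemma 5

**Diagrams.** The entries of a nonempty word $M$ of degree $d$ have the form

$$
M_{i_0i_e}=\sum_{i_1,\dots,i_{e-1}}\ \prod_{s=1}^eQ^s_{i_{s-1}i_s}\prod_{\{x,y\}\in\mathcal F}W_{i_xi_y}.
$$

So $M$ is described by a path of cores and a set $\mathcal F$ of $d$ *chords*. Multiplication concatenates paths, and a mask adds a chord between the two ends.

No chord passes over a core that is itself a letter of the word. By the definition of a letter, each new chord thus joins two different components, so $\mathcal F$ is a forest. Short chords join consecutive vertices, so they form vertex-disjoint paths.

Fix a word $M$ of degree $d$ with $l$ long chords, and put $F=M\Pi$. Choose an even $k$ with $D\le kd\le3D$. We bound the expectations of

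$$
S_1=\operatorname{tr}(MM^\top)^k,\qquad S_2=\sum_i\operatorname{tr}\big(F^\top\operatorname{diag}(W_{i,\cdot})F\big)^k,\qquad S_{3,a}=\sum_{i\in I_a}\big((FF^\top)_{ii}\big)^k .
$$

Their diagrams are as follows. We write $q$ for the number of chords and $h$ for the parameter in Lemma 7.

1. For $S_1$, take the path and forest of $(MM^\top)^k$, with the constraint that the two end indices agree. Here $q=2kd$ and $q-h=2kl$.
2. For $S_2$, do the same with $(F^\top F)^k$. Add a vertex for $i$, joined by chords to the $k$ junctions between $F^\top$ and $F$. Letters $\Pi$ separate these junctions, so the chords still form a forest. Here $q=2kd+k$ and $q-h=2kl+k$.
3. For $S_{3,a}$, take the path of $(FF^\top)^k$ and glue the $k+1$ ends of the copies of $FF^\top$ into one root, with weight $\mathbf 1_{I_a}$. These vertices lie in different components, so the chords again form a forest. Omitting the at most $2k$ short chords at the root gives $q=2kd$ and $q-h\le2kl+2k$.

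In all cases $q\le9D$. Put $m=36D$. Taking $C_1\ge9$, the hypothesis gives $2\nu/p\le1/m$.

**Sums of cores.** Let $V$ be the set of vertices touched by chords. For a partition $\rho$ of $V$, let $\operatorname{val}(\rho)$ be the sum with the $W$ factors omitted and the indices required to be constant on the classes of $\rho$.

After these identifications, the core edges form a closed trail. Their graph is thus connected and bridgeless, with all degrees at least two, and Lemma 6 applies. The exponents in that lemma add up to the number of edges minus the number of vertices. In the three cases this is at least $x(\rho)-1$, $x(\rho)-2$ and $x(\rho)+k-1$.

In case 2 the added vertex may stay isolated, which costs a factor $n$. In case 3 the root has degree at least $2k$. Since $1/n\le\nu_a\le\nu\le1/2$, we obtain

$$
|\operatorname{val}(\rho)|\le K_0(2\nu)^{x(\rho)},\qquad K_0=n^2,\quad n^4,\quad n(2\nu_a)^{k-1}\ \text{ respectively.}
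$$

Now restrict the sum to indices whose equality pattern on $V$ is exactly $\pi$. The Möbius function of the partition lattice satisfies

$$
\sum_{\rho\ge\pi}|\operatorname{Mob}(\pi,\rho)|\,y^{|\pi|-|\rho|}=\prod_{j<|\pi|}(1+jy).
$$

Apply Möbius inversion with $y=2\nu\le1/(2q)$. The restricted sum is at most $4^qK_0(2\nu)^{x(\pi)}$ in absolute value.

**Expectations.** The expectation of the product of the $W$ factors depends only on $\pi$, and it vanishes unless $\pi$ is paired. Suppose that the chords fall on $b\le q/2$ distinct pairs of classes. Since $|\mathbb EW_{ij}^s|\le p^{1-s}$, the expectation is at most $p^{b-q}$ in absolute value.

The forest has $|V|-q$ components, and its quotient has no more. Hence $|\pi|\le b+|V|-q$, that is,

$$
x(\pi)\ge q-b\ge q/2 .
$$

Each of the three sums $S$ therefore satisfies

$$
|\mathbb ES|\le4^qK_0\sum_{\pi\text{ paired}}\Big(\frac{2\nu}p\Big)^{x(\pi)}
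\le4^qK_0\Big(\frac{2m\nu}p\Big)^{q/2}\sum_{\pi\text{ paired}}m^{-x(\pi)}
\le K_0\Big(\frac\theta8\Big)^qD^{(q-h)/2}.
$$

The last step uses Lemma 7 and fixes the constant $C_1$.

**Conclusion.** Put $u=8^{-d}\omega(M)$. Using $\theta\sqrt D\le1$ in case 2, we have shown that

$$
\mathbb ES_1\le n^2u^{2k},\qquad \mathbb ES_2\le n^4u^{2k},\qquad \sum_a\nu_a^{-k}\,\mathbb ES_{3,a}\le n^2(2D)^ku^{2k}.
$$

Moreover, $\|\Lambda_iF\|_{\rm op}\le\|F\|_{\rm op}+\|F^\top\operatorname{diag}(W_{i,\cdot})F\|_{\rm op}^{1/2}$. So $[\![M]\!]$ has $L^{2k}$ norm at most $5n^{2/k}u$.

By Minkowski's inequality, $[\![a_d]\!]$ has $L^{2k}$ norm at most $5n^{2/k}8^{-d}\|a_d\|$. Markov's inequality bounds the failure probability by $n^42^{-2kd}\le n^44^{-D}$. ∎

### C.3 Proof of Theorem 3

Set

$$
t_*=\lceil20\log n/\eta\rceil,\qquad D=\lceil K\log n\rceil,\qquad \varepsilon=\kappa\theta ,
$$

where $K$ is a large universal constant. The constants $C$ in Steps 1–3 do not depend on $K$. We choose the constant in the sampling assumption last, so that $\varepsilon$ and $\theta\sqrt D$ are as small as needed. That assumption also makes $n$ large and gives $p\ge1/n$. Note that $\varepsilon\ge n^{-1/2}$.

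**Step 1: the iteration in $\mathfrak A$.** Let $\mathsf N_{-1}=z\,W\circ X_\star$. By (5), $\|\mathsf N_{-1}\|\le\varepsilon$. Let $\mathsf H_0$ be the corresponding fixed point from Lemma 2, and define

$$
\mathsf N_t=z\,W\circ E(\mathsf H_t),\qquad \mathsf H_{t+1}=\mathsf H_t-\eta\Phi_\eta(\mathsf H_t,\mathsf N_t).
$$

Each term of (7) has a core as a factor, so (5) gives $\|\mathsf N_t\|\le C\theta\sqrt D\,|\mathsf H_t|$. By Lemma 1 and induction,

$$
\|\mathsf N_t\|\le|\mathsf H_t|\le20\varepsilon(1-0.9\eta)^t .\tag{8}
$$

These series have no constant term, and their coefficients are fixed polynomials in $W$. Apply Lemma 5 to the coefficients of degrees $1,\dots,D$ of $\mathsf N_{-1}$, and of $\mathsf H_t,\mathsf H_t^\top,\mathsf N_t$ for $t\le t_*$.

We also use [CR09, Theorem 4.1]. For $p\ge C\nu\log n$, it gives, with probability at least $1-n^{-11}$,

$$
\|\mathcal P_T(W\circ H)\|_{\rm F}\le0.01\|H\|_{\rm F}\qquad\text{for all }H\in T .\tag{9}
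$$

Since $t_*\le21n\log n$, all these events hold together with probability at least $1-n^{-10}$ when $K$ is large. The rest of the proof is deterministic.

**Step 2: truncation.** Let $\bar H_t(z)$ and $\bar N_t(z)$ be the series truncated at degree $D$ and evaluated at $W$. Write $\bar H_t,\bar N_t$ for their values at $z=1$. Then $\bar H_t\in T$, and (8) gives

$$
[\![\bar H_t]\!]+[\![\bar H_t^\top]\!]+\|\bar N_t\|_{\rm op}\le C\varepsilon(1-0.9\eta)^t .\tag{10}
$$

For complex $|z|\le2$, both polynomials have operator norm at most $C\varepsilon$. By the majorant series of Appendix A, the functions $E(\bar H_t(z))$ and $\Phi_\eta(\bar H_t(z),\bar N_t(z))$ are holomorphic there, with norm at most one. Transposes here are taken without conjugation.

Their Taylor coefficients through degree $D$ agree with those of the corresponding series in $\mathfrak A$. By Cauchy's estimate, the coefficient of degree $d$ has norm at most $2^{-d}$. The same reasoning applies to $\Phi_0(\bar H_0(z),-zW\circ X_\star)$. With errors measured in operator norm, we get

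$$
\begin{gathered}
\bar H_{t+1}=\bar H_t-\eta\Phi_\eta(\bar H_t,\bar N_t)+\eta\,O(2^{-D}),\qquad \bar N_t=W\circ\big(E(\bar H_t)+O(2^{-D})\big),\\
\Phi_0(\bar H_0,-W\circ X_\star)=O(2^{-D}).
\end{gathered}
$$

Let $\mathcal S(H)=H-\eta\Phi_\eta(H,W\circ E(H))$ be the true update, and put $\zeta=Cn^22^{-D}$. Using $\|W\circ Z\|_{\rm F}\le n\|Z\|_{\rm F}$, and Lemma 2 in operator norm, we conclude that

$$
\|\bar H_{t+1}-\mathcal S(\bar H_t)\|_{\rm F}\le\eta\zeta,\qquad \|H_0-\bar H_0\|_{\rm F}\le\zeta,\qquad \|W\circ E(\bar H_t)\|_{\rm op}\le1 .\tag{11}
$$

**Step 3: stability.** Fix $\bar H=\bar H_t$, and let $H\in T$ satisfy $\delta:=\|H-\bar H\|_{\rm F}\le n^{-2}$. We claim that

$$
\|\mathcal S(H)-\mathcal S(\bar H)\|_{\rm F}\le(1+C\eta)\delta .\tag{12}
$$

A bar denotes evaluation at $\bar H$. By Appendix A, the matrices $J,E,P_a$ differ from their barred versions by at most $C\delta$ in Frobenius norm.

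Formula (3) gives $\bar P_1=\Pi_1B+\bar H\Pi B'$ with $\|B\|_{\rm op},\|B'\|_{\rm op}\le C$. We control the first term by (9). For the second, we use (10) and the identity

$$
\|\mathcal P_\Omega(\bar H\Pi Z)\|_{\rm F}^2=p\sum_{j\in I_2}\|\Lambda_j\bar H\Pi Z_{\cdot,j}\|_2^2 .
$$

The same argument applies to $\bar P_2$, with $\bar H^\top$ in place of $\bar H$. Thus, for every $Z\in\mathbb R^{n_1\times n_2}$,

$$
\|\mathcal P_\Omega(\bar P_1Z)\|_{\rm F}+\|\mathcal P_\Omega(Z\bar P_2)\|_{\rm F}\le C\sqrt p\,\|Z\|_{\rm F}.\tag{13}
$$

Since $\delta\le\sqrt p$, this also holds with $P_a$ in place of $\bar P_a$.

The difference $\Delta=E-\bar E$ satisfies $\Delta=\bar P_1\Delta+(I-\bar P_1)\Delta P_2$, so $\|\mathcal P_\Omega\Delta\|_{\rm F}\le C\sqrt p\,\delta$. Now $G-\bar G=p^{-1}\mathcal P_\Omega\Delta$, and the adjoint form of (13) gives

$$
\|\bar P_1(G-\bar G)\|_{\rm F}+\|(G-\bar G)\bar P_2\|_{\rm F}\le C\delta .
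$$

By (11) and $\delta\le p$, both $G$ and $\bar G$ have bounded operator norm. Hence $P_1G$, $GP_2$ and $J$ are bounded in operator norm, and each is within $C\delta$ of its barred version in Frobenius norm. Substituting in (4) proves (12).

Induction with (11) and (12) now gives

$$
\|H_t-\bar H_t\|_{\rm F}\le(1+\eta t_*)e^{C\eta t_*}\zeta\le n^{-100}\qquad(t\le t_*)
$$

once $K$ is large. Since $\varepsilon(1-0.9\eta)^{t_*}\ge n^{-30}$, bound (10) transfers to the true iterates:

$$
\|H_t\|_{\rm op}\le C\varepsilon(1-0.9\eta)^t,\qquad \|H_t\Pi\|_w+\|H_t^\top\Pi\|_w\le C\sqrt D\,\varepsilon(1-0.9\eta)^t .
$$

Formula (3) and Lemma 3 prove the theorem for $t\le t_*$.

**Step 4: later iterations.** We have $\|H_{t_*}\|_{\rm F}\le C\sqrt n\,\varepsilon(1-0.9\eta)^{t_*}\le n^{-17}$. For any $H\in T$ with $\|H\|_{\rm F}\le n^{-17}$, equation (6) gives

$$
\mathcal S(H)=H-\eta\mathcal DH-\eta\mathcal D(W\circ H)+\eta\,O(n^3\|H\|_{\rm F}^2)
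$$

in Frobenius norm. Since $\mathcal D=\mathcal D\mathcal P_T$, inequality (9) yields $\|\mathcal S(H)\|_{\rm F}\le(1-0.9\eta)\|H\|_{\rm F}$.

For $t\ge t_*$, all the norms in the theorem are therefore at most $Cn\varepsilon(1-0.9\eta)^t$. Finally,

$$
(1-0.9\eta)^t\le(1-0.8\eta)^t(1-0.1\eta)^{t_*}\le n^{-2}(1-0.8\eta)^t ,
$$

which completes the proof. ∎

## D Proof for the Lower Bounds

Let $X_\star$ be block diagonal, with $r$ constant $s\times s$ blocks and zeros elsewhere. The first $r-1$ blocks have entries $\kappa/s$. The last, the *weak block*, has entries $1/s$. The nonzero singular values are $\kappa,\dots,\kappa,1$, and $X_\star$ is $\mu$-incoherent when $s=n_1/(\mu r)$.

Let $\mathcal I$ index the weak block, and suppose that $L_t$ and $R_t$ vanish on the rows in $\mathcal I$. In each construction below, $G_t$ then vanishes on $\mathcal I\times\mathcal I^c$ and $\mathcal I^c\times\mathcal I$. By (1), $L_{t+1}$ and $R_{t+1}$ vanish on $\mathcal I$ as well. The projection of [TMC21] only rescales rows, so it preserves this property.

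The error is then at least $1$ at every step. It suffices to show that the matrix used for initialization has $r$ singular values exceeding the norm of its weak block.

**(a)** Take $s=n_1/(\mu r)$. Tile the whole diagonal with square blocks of side $s/\kappa=\alpha n_1$. Let $S_\star$ equal $10\kappa$ on these blocks and zero elsewhere. The operator $\mathcal T_\alpha$ selects exactly these entries.

In $Y-\mathcal T_\alpha[Y]$, a block that had singular value $\sigma$ now has singular value $\sigma(1-1/\kappa)$ once and $\sigma/\kappa$ with multiplicity $\kappa-1$. The strong blocks thus supply $(r-1)\kappa\ge r$ singular values that are at least one. The weak block has norm $1-1/\kappa<1$.

**(b)** Take the same $s$. A block of $p^{-1}\mathcal P_\Omega(X_\star)$ equals $\sigma B/(ps)$, where $B$ is an $s\times s$ Bernoulli matrix. Since $ps\ge C\log n$, Chernoff's bound puts all row and column sums of all blocks in $[0.9ps,1.1ps]$, with probability at least $1-n^{-10}$.

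On this event $\|B\|_{\rm op}\le1.1ps$, so the weak block has norm at most $1.1$. Also, since $p\le1/2$,

$$
\sigma_2(B)^2\ge\frac{0.9ps^2-1.21p^2s^2}{s}\ge\frac{ps}4 .
$$

As $ps\le\kappa^2/5$, each strong block has two singular values of size at least $\kappa/(2\sqrt{ps})\ge\sqrt5/2>1.1$. There are $2(r-1)\ge r$ of them.

**(c)** Take $s=1$. Let $Z_1=X_\star/\|X_\star\|_{\rm F}$, let $Z_2$ be the matrix with a single one in position $(r+1,r+1)$, and put $\delta=1.5/\|X_\star\|_{\rm F}<1$. Choose $\mathcal A$ so that

$$
\mathcal A^*\mathcal A(Z)=Z+\delta\big(\langle Z_1,Z\rangle Z_2+\langle Z_2,Z\rangle Z_1\big).
$$

This operator has eigenvalues in $[1-\delta,1+\delta]$, and $\delta\le3/(\sqrt r\kappa)$. The matrix $\mathcal A^*\mathcal A(X_\star)=X_\star+1.5Z_2$ has $r$ singular values greater than one, while its weak block has norm one. ∎
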